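# Change-aligned directions with an exact null distribution and the price of repeated eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider CUSUM procedures that project Hilbert space data on one direction estimated from the same sample. Known change-aligned components keep the Brownian bridge limit because their alignment vanishes under the null hypothesis. For the same reason they do not follow small changes. We ask how well a direction can align if only the *null distribution of the projected data* has to be preserved.

We construct a direction that preserves this distribution exactly for Gaussian noise with known covariance, and asymptotically for weakly dependent noise with estimated long run covariance. It aligns with a change of size $a_n$ as soon as $c_n=n^{1/2}a_n\to\infty$. The angular error has the parametric order $1/c_n$, unless the change lies in the eigenspace of a *repeated* eigenvalue $\lambda$. If $\lambda$ has multiplicity $d$ and $\lambda_1$ is the largest eigenvalue, the optimal squared error is $2(d-1)\lambda^2\lambda_1^{-1}c_n^{-2}\log c_n$. We prove upper and lower bounds with this constant.

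## 1. Introduction

Projections reduce a functional change point problem to a classical one. If the direction is fixed, the standardized CUSUM process of the projected data converges to a Brownian bridge, and the tables of univariate change point analysis apply. The same holds for the leading empirical principal component $\hat v_1$ (Berkes et al., 2009), but this direction may be orthogonal to the change.

Torgovitski (2015) proposed the *change-aligned* component
$$
\hat v_1'\propto \hat v_1/n^{\gamma}+\hat s\hat u,\qquad 0<\gamma<1/2,
$$
where $\hat u$ is a CUSUM estimate of the change and $\hat s=\operatorname{sign}\langle\hat v_1,\hat u\rangle$. Jiao et al. (2022) obtain a related effect by adding a rank one term to the long run covariance. Both corrections are tuned to vanish under the null hypothesis. In particular, $\hat v_1'=\hat v_1+o_P(1)$ for all changes of size $o(n^{-\gamma})$.

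Tuning cannot remove this blind range. A direction that converges to $v_1$ under the null hypothesis does so under contiguous alternatives, and hence for some changes of larger order than $n^{-1/2}$. A diverging threshold, as in power enhancement (Fan et al., 2015), only makes the range smaller.

Other approaches give up something else. Sample splitting (e.g., Gao et al., 2023) does not test on the observations that determine the direction. Random projections (Xu and Rho, 2026) do not align. The exact tests of Läuter (1996) use directions computed from the matrix of sums of products, which do not follow changes close to the order $n^{-1/2}$. Fully functional statistics (Aue et al., 2018; Kirch et al., 2026) avoid projections, but each needs its own covariance dependent critical values.

The convergence of the direction is more than the test needs. This suggests the following question, which to our knowledge has not been studied.

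> How early and how accurately can a direction align with the change, if under the null hypothesis the projected data must be distributed as though the direction had been fixed?

We show that alignment at the parametric rate is compatible with this requirement, even in its exact finite sample form. Our direction lies again in the plane of a leading principal component and an estimate of the change. The weight $n^{-\gamma}$ is replaced by the root of a quadratic equation.

There is exactly one obstruction. Torgovitski (2015) also showed that repeated leading eigenvalues are harmless for the CUSUM test. For alignment they are not: in their eigenspaces the constraint costs a logarithmic factor, whose constant we determine.

Section 2 contains the model and Section 3 the construction. Its properties are stated in Section 4 and the lower bound in Section 5. Two extensions follow in Section 6. The proofs are collected in Section 7.

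## 2. Model and alignment problem

Let $H$ be a real, separable, infinite dimensional Hilbert space. We observe
$$
\eta_i=\mu+a_n\,g(i/n)\Delta+\varepsilon_i,\qquad 1\le i\le n,
$$
where $\mu,\Delta\in H$ are unknown, $\|\Delta\|=1$ and $0\le a_n=O(1)$. A *contrast* is a piecewise Lipschitz function $\phi$ on $[0,1]$ with $\int\phi=0$ and $\int\phi^2=1$. We assume that the trend $g$ is a contrast. Any non-constant piecewise Lipschitz trend can be brought into this form. With $c_n=n^{1/2}a_n$ we consider
$$
H_0:\ a_n=0\qquad\text{against}\qquad H_A:\ c_n\to\infty .
$$

The noise is centered and stationary. Its long run covariance operator $\mathscr C=\sum_j\lambda_j(v_j\otimes v_j)$ is of trace class, where $\{v_j\}$ is an orthonormal basis and $\lambda_1\ge\lambda_2\ge\dots$ are all positive. We write
$$
\|w\|_{\mathscr C}=\langle\mathscr Cw,w\rangle^{1/2},\qquad S_k(\eta)=n^{-1/2}\sum_{i=1}^k(\eta_i-\bar\eta_n),
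$$
and $\angle(w,\Delta)\in[0,\pi/2]$ for the angle between the lines through $w$ and $\Delta$. We work under one of two assumptions.

**Assumption G.** The $\varepsilon_i$ are i.i.d. Gaussian and $\mathscr C$ is known. We set $\hat{\mathscr C}=\mathscr C$ and $b_n=\infty$.

**Assumption D.** The process $S_{\lfloor n\cdot\rfloor}(\varepsilon)$ converges in $D([0,1],H)$ to a Brownian bridge with covariance $\mathscr C$. We are given a non-negative compact estimate $\hat{\mathscr C}$ and numbers $b_n\to\infty$ such that $\|\hat{\mathscr C}-\mathscr C\|_{\mathcal L}=o_P(1/b_n)$ whenever $c_n=O(b_n)$. Here $\|\cdot\|_{\mathcal L}$ is the operator norm.

**Remark 2.1.** For $m$-approximable noise the invariance principle is due to Berkes et al. (2013) and Jirak (2013). Conditions for polynomial rates of Bartlett-type estimates under $H_0$ are given by Berkes et al. (2016). A change alters an estimate with bandwidth $h$ by $O_P(h(c_n+c_n^2)/n)$. Under these conditions, and if $h=O(n^\alpha)$ with $\alpha<1$, its positive part fulfills Assumption D with $b_n=\log n$.

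For $w\neq0$ let
$$
X(w)=\big(\langle\eta_i-\bar\eta_n,w\rangle/\|w\|_{\hat{\mathscr C}}\big)_{1\le i\le n}.
$$
Let $\gamma_n$ be the law of $(N_i-\bar N_n)_{i\le n}$, where $N_1,N_2,\dots$ are independent standard normal variables.

**Definition 2.2.** A *direction* $\hat w$ is a unit vector computed from the data and, possibly, from independent random numbers. It is *pivotal* if, under $H_0$,
$$
\langle S_{\lfloor n\cdot\rfloor}(\eta),\hat w\rangle/\|\hat w\|_{\hat{\mathscr C}}\ \xrightarrow{\ \mathscr D\ }\ \mathscr B
$$
for a standard Brownian bridge $\mathscr B$. Under Assumption G it is *exactly pivotal* if $X(\hat w)$ has law $\gamma_n$ under $H_0$.

The requirement concerns the whole process. One pivotal direction therefore serves for maximum-type, integral-type and epidemic statistics at once.

## 3. Calibrated change-aligned directions

An estimate of $\Delta$ overfits, so that the score of the data in this direction is too large under $H_0$. We cap the score by the evidence of an omnibus test. Then we rotate the estimate towards a leading principal component until its score equals a calibrated value.

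The omnibus test resembles the adaptive Neyman test of Fan (1996), and the calibration is prepivoting in the sense of Beran (1987). Let $(\hat\lambda_j,\hat v_j)$ be the eigenelements of $\hat{\mathscr C}$ and let $\bar F_k(x)=P(N_1^2+\dots+N_k^2>x^2)$ for $x\ge0$.

*Step 1: the pilot.* Fix a contrast $\phi$ and let $n$ be so large that $(\phi(i/n))_{i\le n}$ is not constant. Center this vector and normalize it to Euclidean length one, which gives weights $\phi_{n,i}$. Set
$$
Z=\sum_{i=1}^n\phi_{n,i}\eta_i,\qquad \hat e=Z/\|Z\|,\qquad R=\langle Z,\hat e\rangle/\|\hat e\|_{\hat{\mathscr C}}.
$$

*Step 2: the cap.* The *cuts* $k_1<k_2<\dots$ are the indices $k$ with $\hat\lambda_k-\hat\lambda_{k+1}>b_n^{-1/2}$, and $k_0=0$. Raise $\hat\lambda_2,\dots,\hat\lambda_{k_1}$ to $\hat\lambda_1$, keeping the notation $\hat{\mathscr C}$. For a *block* $J=\{k_l+1,\dots,k_m\}$, $0\le l<m$, put
$$
\rho_J^2=\sum_{j\in J}\langle Z,\hat v_j\rangle^2/\hat\lambda_j .
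$$
The block is *admissible* if $m=1$ or $\hat\lambda_{k_m}\|Z\|\ge1$. Define
$$
q=\min_{J\text{ admissible}}m^3\bar F_{|J|}(\rho_J),\qquad p=\max\{\bar F_1(R),\,q\}.
$$

*Step 3: the calibration.* Let $\bar k$ be the last cut, with $\bar k=\infty$ under Assumption G. Let $\hat G$ be the distribution function of $p$ when $\hat{\mathscr C}$ is held fixed and $Z$ is replaced by $Z^*=\sum_{j\le\bar k}\hat\lambda_j^{1/2}N_j\hat v_j$. It depends only on the $\hat\lambda_j$ and can be simulated. Define $V\ge 0$ by
$$
\bar F_1(V)=\hat G(p).\tag{3.1}
$$

*Step 4: the rotation.* Draw $\hat v$ uniformly from the unit sphere of $\operatorname{span}(\hat v_1,\dots,\hat v_{k_1})$. Put $\hat s=\operatorname{sign}\langle\hat v,Z\rangle$, with $\operatorname{sign}0=1$. Let $\hat t$ be the normalized component of $\hat s\hat v$ orthogonal to $Z$. Let $\beta$ be the larger root of
$$
\|\hat e+\beta\hat t\|_{\hat{\mathscr C}}^2=\langle Z,\hat e\rangle^2/V^2 .\tag{3.2}
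$$
The *calibrated direction* is
$$
\hat w=\hat s\,(\hat e+\beta\hat t)/\|\hat e+\beta\hat t\|.
$$

If $\|Z\|>b_n$, or if some step is undefined, we take $\hat w=\hat e$ instead (any unit vector if $Z=0$). For $k_1=1$ the random draw affects only the sign of $\hat w$.

**Lemma 3.1.** *It holds that $u\le\hat G(u)\le2u$ for $u\in[0,1]$, and $V\le R$. If $V>0$ and $\|\hat t\|_{\hat{\mathscr C}}>0$, then $\beta$ exists, is non-negative and satisfies*
$$
\beta^2\,\|\hat t\|_{\hat{\mathscr C}}^2\le\frac{\|Z\|^2}{R^2V^2}\,(R^2-V^2).\tag{3.3}
$$

## 4. Behavior under the null hypothesis and under the alternative

**Theorem 4.1.** *The calibrated direction is exactly pivotal under Assumption G and pivotal under Assumption D.*

For an eigenvalue $\lambda$ of $\mathscr C$ with multiplicity $d$ we set
$$
K(\lambda)=2(d-1)\,\lambda^2/\lambda_1 .
$$

**Theorem 4.2.** *Let Assumption G or D hold and let $\kappa=\int g\phi\ne0$. Under $H_A$ the following is true.*

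*(i) If $\Delta$ does not lie in the eigenspace of a repeated eigenvalue, then*
$$
\angle(\hat w,\Delta)=O_P(1/c_n).
$$

*(ii) If $\mathscr C\Delta=\lambda\Delta$ and $\lambda$ is repeated, then*
$$
\angle(\hat w,\Delta)^2\le\big(\kappa^{-2}K(\lambda)+o_P(1)\big)\frac{\log c_n}{c_n^2}.
$$

The theorem needs neither smoothness of $\Delta$ nor a decay rate of the eigenvalues, and $c_n$ may diverge arbitrarily slowly. The rate in (i) is that of the uncorrected pilot $\hat e$.

**Corollary 4.3.** *If in addition $\hat\lambda_1=o_P(c_n^2)$, then under $H_A$*
$$
\max_{1\le k<n}|\langle S_k(\eta),\hat w\rangle|/\|\hat w\|_{\hat{\mathscr C}}\ \xrightarrow{\ P\ }\ \infty .
$$

The additional condition holds under Assumption G and for the estimates of Remark 2.1. By Theorem 4.1 the critical values are those of $\sup|\mathscr B|$.

**Remark 4.4.** The linear contrast gives $\kappa\ne0$ for every monotone trend, and thus for a single abrupt or gradual change. To cover all trends, standardize $x\mapsto e^{\tau x}$ with $\tau$ drawn from a continuous distribution. Since $\tau\mapsto\int g(x)e^{\tau x}dx$ is a nonzero entire function, $\kappa\ne0$ almost surely.

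## 5. The price of repeated eigenvalues

No construction avoids the logarithm in Theorem 4.2. Let the noise be i.i.d. Gaussian, let $\mu=0$, fix $g$, and let $\lambda$ have multiplicity $d\ge2$. Denote by $\bar P_{n,c}$ the model with $a_n=c/n^{1/2}$ in which $\Delta$ is uniformly distributed on the unit sphere of the eigenspace of $\lambda$. Some averaging is necessary, because a constant direction is pivotal and has no error at one $\Delta$.

**Theorem 5.1.** *Let $\hat w$ be any direction, which may depend on $g$ and $\mathscr C$. For $0<\delta<1$ put*
$$
A_c=\big\{\angle(\hat w,\Delta)^2\le(1-\delta)K(\lambda)\,c^{-2}\log c\big\}.
$$

*(i) If $\hat w$ is exactly pivotal, then $\bar P_{n,c_n}(A_{c_n})\to0$ whenever $c_n\to\infty$ and $c_n=O(n^{1/2})$.*

*(ii) If $\hat w$ is pivotal and $\|\hat{\mathscr C}-\mathscr C\|_{\mathcal L}=o_P(1)$ under $H_0$, then*
$$
\lim_{c\to\infty}\limsup_{n\to\infty}\bar P_{n,c}(A_c)=0 .
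$$

Theorem 4.2 with $\phi=g$ shows that the constant is sharp. The order of the limits in (ii) matters, since weak convergence does not constrain a direction on events such as $\{\|Z\|>b_n\}$.

**Corollary 5.2.** *Let Assumption G hold and fix $g$. A pivotal direction with $\angle(\hat w,\Delta)=O_P(1/c_n)$ under $H_A$, for all $\Delta$ and all sequences $c_n$, exists if and only if all eigenvalues of $\mathscr C$ are simple. In that case it can be chosen exactly pivotal.*

## 6. Extension to unknown trends and to the most informative direction

The factor $\kappa^{-2}$ in Theorem 4.2 comes from guessing the trend. Under Assumption G it can be removed.

**Theorem 6.1.** *Under Assumption G there is an exactly pivotal direction $\tilde w$, not depending on $g$, for which both conclusions of Theorem 4.2 hold for every $g$ with $\kappa$ replaced by $1$.*

Together with Theorem 5.1 this determines the optimal error. For instance, for a fixed change with $a_n=1$,
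$$
\frac{n}{\log n}\,\angle(\tilde w,\Delta)^2\longrightarrow(d-1)\frac{\lambda^2}{\lambda_1}
$$
in $\bar P_{n,\sqrt n}$-probability, and no exactly pivotal direction achieves a smaller constant.

For testing one may prefer the direction that maximizes the signal-to-noise ratio, formally $\mathscr C^{-1}\Delta$ (cf. Aston and Kirch, 2018). Let $\hat J$ be a block attaining the minimum $q$. Define $\hat w^\star$ by the steps of Section 3, with the pilot replaced by the unit vector
$$
\hat e\propto\sum_{j\in\hat J}\hat\lambda_j^{-1}\langle Z,\hat v_j\rangle\hat v_j .
$$
Then $R=\rho_{\hat J}$ and $p=q$. Accordingly, $\hat G$ is now the distribution function of $q$.

**Theorem 6.2.** *Theorem 4.1 holds for $\hat w^\star$. Let $\kappa\neq0$ and, under Assumption D, let $c_n=o(b_n)$. Then under $H_A$*
$$
\frac{|\langle\Delta,\hat w^\star\rangle|}{\|\hat w^\star\|_{\mathscr C}}\ \xrightarrow{\ P\ }\ \sup_{w\ne0}\frac{|\langle\Delta,w\rangle|}{\|w\|_{\mathscr C}}=\Big(\sum_j\frac{\langle\Delta,v_j\rangle^2}{\lambda_j}\Big)^{1/2}\in(0,\infty].
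$$

## Conclusion

A direction can be estimated from the full sample at the parametric rate without altering the null distribution of the projected data. The only exceptions are the eigenspaces of repeated eigenvalues, where the exact price is $K(\lambda)c_n^{-2}\log c_n$.

With an estimated covariance we attain the rates for all trends, but the sharp constant only for $\phi=g$. The weights and thresholds in Section 3 were chosen for simple proofs, and we have not studied the finite sample power.

## 7. Proofs

*Proof of Lemma 3.1.* Let $J_1=\{1,\dots,k_1\}$. We have $R^2\ge\|Z\|^2/\hat\lambda_1\ge\rho_{J_1}^2$ and $\bar F_1\le\bar F_{k_1}$. Therefore
$$
q\le p\le\bar F_{k_1}(\rho_{J_1}).
$$
When $Z$ is replaced by $Z^*$, every $\bar F_{|J|}(\rho_J)$ is uniform on $[0,1]$. The second inequality gives $\hat G(u)\ge u$. Since $m$ blocks end at $k_m$, the first gives $\hat G(u)\le\sum_m m\,u/m^3\le2u$.

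Next, $\bar F_1(V)\ge p\ge\bar F_1(R)$, so that $V\le R$. Equation (3.2) reads
$$
\beta^2\|\hat t\|_{\hat{\mathscr C}}^2+2\beta\langle\hat{\mathscr C}\hat e,\hat t\rangle=\|Z\|^2(V^{-2}-R^{-2})\ge0,
$$
and thus has a non-negative root. Because $\hat{\mathscr C}\hat v=\hat\lambda_1\hat v$, the number $\langle\hat{\mathscr C}\hat e,\hat t\rangle$ is a positive multiple of
$$
|\langle\hat v,\hat e\rangle|\,\big(\hat\lambda_1-\|\hat e\|^2_{\hat{\mathscr C}}\big)\ge0 .
$$
This proves (3.3). ∎

We record some standard perturbation facts. Call $k$ a *true cut* if $\lambda_k>\lambda_{k+1}$, and define true blocks accordingly. Let Assumption D hold with $c_n=O(b_n)$.

By Weyl's inequality, $\sup_j|\hat\lambda_j-\lambda_j|=o_P(1/b_n)$. Hence the cuts agree with the true cuts on any bounded range of indices, with probability tending to one. In particular, the modification in Step 2 is of order $o_P(1/b_n)$.

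For a true block $J$ let $P_J$ and $\hat P_J$ be the spectral projections. Riesz's contour integral formula gives
$$
\|\hat P_J-P_J\|_{\mathcal L}+\Big\|\sum_{j\in J}\hat\lambda_j^{-1}(\hat v_j\otimes\hat v_j)-\sum_{j\in J}\lambda_j^{-1}(v_j\otimes v_j)\Big\|_{\mathcal L}=o_P(1/b_n).\tag{7.1}
$$
Consequently, there is an isometry from the leading eigenspace of $\mathscr C$ onto that of $\hat{\mathscr C}$ which tends to the identity. We may therefore realize
$$
\hat v=v+o_P(1),\tag{7.2}
$$
where $v$ is independent of the data and uniform on the unit sphere of the leading eigenspace of $\mathscr C$. Under Assumption G all these errors vanish.

*Proof of Theorem 4.1.* First let Assumption G hold. Then $Z$ has the law $N(0,\mathscr C)$ of $Z^*$, so $G:=\hat G$ is the distribution function of $p$.

The variable $p$ always equals one of the countably many variables $\bar F_1(R)$ and $m^3\bar F_{|J|}(\rho_J)$. None of them has an atom. For $R$ this holds because $\|Z\|^4-r^2\langle\mathscr CZ,Z\rangle$ is a nonzero polynomial in $\langle Z,v_1\rangle$, given the other coordinates. Hence $G$ is continuous, $G(p)$ is uniform, and $V$ has the law of $|N_1|$. All steps are defined almost surely.

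Under $Z\mapsto-Z$ the variable $V$ is unchanged and $\hat s$ changes its sign. Since $\hat t\perp Z$, equation (3.2) yields
$$
\langle Z,\hat w\rangle/\|\hat w\|_{\mathscr C}=\hat sV\sim N(0,1).\tag{7.3}
$$

Write $\eta_i-\bar\eta_n=\phi_{n,i}Z+\eta_i^\circ$. The Gaussian residuals $\eta^\circ$ are independent of $(Z,\hat v)$, and $\hat w$ is a function of $(Z,\hat v)$. Conditionally on $(Z,\hat v)$, the vector $(\langle\eta_i^\circ,\hat w\rangle/\|\hat w\|_{\mathscr C})_i$ is centered Gaussian with covariances
$$
\mathbb 1_{\{i=j\}}-1/n-\phi_{n,i}\phi_{n,j}.
$$
This law does not depend on $(Z,\hat v)$. Adding the independent vector $(\phi_{n,i}\hat sV)_i$ shows that $X(\hat w)\sim\gamma_n$.

Now let Assumption D hold. Put $\Phi(x)=\int_0^x\phi$ and $S^\circ(x)=S_{\lfloor nx\rfloor}(\eta)-\Phi(x)Z$. Since $\phi$ has bounded variation, summation by parts and the invariance principle give
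$$
(Z,S^\circ)\xrightarrow{\ \mathscr D\ }(Z_\infty,B^\circ).
$$
Here $Z_\infty\sim N(0,\mathscr C)$ is independent of the centered Gaussian process $B^\circ$, which has covariance $[\min(x,y)-xy-\Phi(x)\Phi(y)]\,\mathscr C$. In particular, $P(\|Z\|>b_n)\to0$.

We claim that $\sup_u|\hat G(u)-G(u)|=o_P(1)$. With probability tending to one, $\lambda_{\bar k}\ge b_n^{-1/2}/2$ and hence $\bar k\le2b_n^{1/2}\operatorname{tr}\mathscr C$. Thus
$$
\sum_{j\le\bar k}|\hat\lambda_j-\lambda_j|=o_P(1),\qquad \bar k\xrightarrow{\ P\ }\infty .
$$
Any subsequence has a further subsequence along which these relations, and the eventual agreement of the cuts, hold almost surely. Use the same $N_j$ for all $n$. Then $\|Z^*\|^2$ and $\|Z^*\|_{\hat{\mathscr C}}^2$ converge in $L^1$ to $\sum\lambda_jN_j^2$ and $\sum\lambda_j^2N_j^2$, while $\rho_J^2=\sum_{j\in J}N_j^2$ does not depend on $n$.

In the limit only finitely many blocks are admissible, and almost surely no admissibility inequality is an equality. So the simulated $p$ converges in probability to a variable with distribution function $G$. The claim follows because $G$ is continuous.

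By (7.1), (7.2), the same remark on admissibility and the continuous mapping theorem,
$$
(S^\circ,\ \hat sV,\ \hat w)\xrightarrow{\ \mathscr D\ }(B^\circ,\ s_\infty V_\infty,\ w_\infty).
$$
The last two limits are computed from $(Z_\infty,v)$ as under Assumption G. As $\|w_\infty\|_{\mathscr C}>0$, the process in Definition 2.2 converges to
$$
s_\infty V_\infty\,\Phi+\langle B^\circ,w_\infty\rangle/\|w_\infty\|_{\mathscr C}.
$$
By (7.3) and the conditioning argument above, this is a standard Brownian bridge. ∎

*Proof of Theorem 4.2.* After changing the sign of $\Delta$ if necessary,
$$
Z=c\Delta+\xi,\qquad c=c_n\big(|\kappa|+O(1/n)\big),\qquad \xi\xrightarrow{\ \mathscr D\ }N(0,\mathscr C).
$$
Hence $\angle(\hat e,\Delta)=O_P(1/c)$, which settles the event on which $\hat w=\hat e$. Along a subsequence with $c\ge2b_n$ this event has probability tending to one. We may therefore assume that $c<2b_n$, so that the errors in (7.1) are $o_P(1/c)$. Since $\hat t\perp\hat e$,
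$$
\angle(\hat w,\Delta)\le\beta+O_P(1/c).
$$
It remains to bound the terms in (3.3).

*The vector $\hat t$.* We show that
$$
1/\|\hat t\|_{\hat{\mathscr C}}=O_P(1),\qquad\text{and in case (ii)}\qquad\|\hat t\|^2_{\hat{\mathscr C}}=\lambda_1+o_P(1).\tag{7.4}
$$
Unless $\lambda_1$ is simple and $\Delta=\pm v_1$, we have $v\ne\pm\Delta$ almost surely. Then $\hat t=\pm t+o_P(1)$, where $t$ is the normalized vector $v-\langle v,\Delta\rangle\Delta$, and $\|t\|_{\mathscr C}>0$. In case (ii) either $t=v$, or both $v$ and $\Delta$ belong to the leading eigenspace. So $\mathscr Ct=\lambda_1t$.

In the remaining case put $Y=Z-\langle Z,\hat v\rangle\hat v$. By (7.1), $Y=\xi-\langle\xi,v_1\rangle v_1+o_P(1)$. The vector $\hat t$ lies in the span of $Y$ and the leading eigenvector $\hat v\perp Y$. Thus $\|\hat t\|_{\hat{\mathscr C}}\ge\|Y\|_{\hat{\mathscr C}}/\|Y\|$, and the weak limit of this ratio is almost surely positive. This proves (7.4).

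*The difference $R^2-V^2$.* Fix a true block $J$ with $P_J\Delta\ne0$. It is admissible with probability tending to one, and
$$
R/c\xrightarrow{\ P\ }1/\|\Delta\|_{\mathscr C},\qquad \rho_J^2/c^2\xrightarrow{\ P\ }\sum_{j\in J}\langle\Delta,v_j\rangle^2/\lambda_j>0 .
$$
By Lemma 3.1,
$$
\bar F_1(V)\le2\max\{\bar F_1(R),\,m^3\bar F_{|J|}(\rho_J)\},
$$
so that $V\to\infty$ in probability. We use the expansion $-2\log\bar F_k(x)=x^2-2(k-2)\log x+O(1)$ as $x\to\infty$. Together with $\log V\le\log R=\log c+O_P(1)$ it gives
$$
V^2\ge\min\big\{R^2,\ \rho_J^2-2(|J|-1)\log c\big\}-O_P(1).\tag{7.5}
$$

Suppose that $\Delta$ is not an eigenvector. Then the Cauchy–Schwarz inequality is strict:
$$
1<\|\Delta\|_{\mathscr C}^2\sum_j\langle\Delta,v_j\rangle^2/\lambda_j\le\infty .
$$
For $J=\{1,\dots,k\}$ with a large true cut $k$, the limit of $\rho_J/c$ therefore exceeds that of $R/c$. By (7.5), $R^2-V^2=O_P(1)$.

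Suppose that $\mathscr C\Delta=\lambda\Delta$, where $\lambda$ has multiplicity $d\ge1$. Let $J$ be the block of $\lambda$ and put $Z'=\hat P_JZ$. By (7.1), $\|Z-Z'\|=O_P(1)$. Moreover, $\|Z\|_{\hat{\mathscr C}}\ge\|Z'\|_{\hat{\mathscr C}}$ and $\|Z'\|^2\le\rho_J\|Z'\|_{\hat{\mathscr C}}$. Hence
$$
R=\frac{\|Z\|^2}{\|Z\|_{\hat{\mathscr C}}}\le\frac{\|Z'\|^2+\|Z-Z'\|^2}{\|Z'\|_{\hat{\mathscr C}}}\le\rho_J+O_P(1/c).
$$
So $R^2\le\rho_J^2+O_P(1)$, and (7.5) yields
$$
R^2-V^2\le2(d-1)\log c+O_P(1).
$$

In all cases $V/R\to1$ in probability, so that
$$
\|Z\|^2/(RV)^2=c^{-2}\big(\|\Delta\|_{\mathscr C}^4+o_P(1)\big).
$$
Inserting these bounds and (7.4) into (3.3) gives $\beta=O_P(1/c)$ in case (i). In case (ii) we have $\|\Delta\|_{\mathscr C}^4=\lambda^2$ and obtain $c^2\beta^2\le(K(\lambda)+o_P(1))\log c$. ∎

*Proof of Corollary 4.3.* Since $|\langle\hat w,\Delta\rangle|\to1$ in probability and $\max_k\|S_k(\varepsilon)\|=O_P(1)$,
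$$
\max_k|\langle S_k(\eta),\hat w\rangle|=c_n\Big(\sup_x\Big|\int_0^xg\Big|+o_P(1)\Big).
$$
The supremum is positive, and $\|\hat w\|_{\hat{\mathscr C}}^2\le\hat\lambda_1=o_P(c_n^2)$. ∎

The next proof is a change of measure in the spirit of Brown and Low (1996). The factor $d-1$ arises from a Laplace approximation, as in Schwarz (1978).

*Proof of Theorem 5.1.* Define $Z$ with $\phi=g$. The average of the $g(i/n)$ is $O(1/n)$. Subtracting it from the trend changes the model by $O(c/n)=o(1)$ in total variation. So we may assume that the means are $c'\phi_{n,i}\Delta$ with $c'=c(1+O(1/n))$. Then $Z=c'\Delta+\xi$ with $\xi\sim N(0,\mathscr C)$.

Let $J$ be the block of $\lambda$ and set
$$
x=c'/\lambda^{1/2},\qquad\rho=\|P_JZ\|/\lambda^{1/2},\qquad\psi=\langle Z,\hat w\rangle/\|\hat w\|_{\mathscr C}.
$$
If $\theta$ is uniform on the unit sphere of $\mathbb R^d$, then $Ee^{r\theta_1}\le C_dr^{-(d-1)/2}e^r$ for $r\ge1$. For $x\rho\ge1$, the likelihood ratio of $\bar P_{n,c}$ with respect to the null law $P_0$ therefore satisfies
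$$
\Lambda=e^{-x^2/2}E_\theta e^{x\rho\theta_1}\le C_d(x\rho)^{-(d-1)/2}e^{\rho^2/2}.\tag{7.6}
$$

*An accurate direction has a large score.* Fix $M>0$ and consider $A_c\cap\{\|\xi\|\le M\lambda^{1/2}\}$. On this event $\hat w$ is proportional to $\Delta+\alpha t$ for a unit vector $t\perp\Delta$, where $\alpha\ge0$ and, as $c\to\infty$,
$$
\alpha^2\le(1-\delta+o(1))K(\lambda)c^{-2}\log c .
$$
Put $y=\langle Z,\Delta\rangle/\lambda^{1/2}$. Then $|y-x|\le M$, $|\rho-x|\le M$ and $\rho^2\le y^2+M^2$. Since $\Delta$ is an eigenvector, $\|\Delta+\alpha t\|_{\mathscr C}^2\le\lambda+\lambda_1\alpha^2$. For large $c$ and $n$ it follows that
$$
\psi^2\ge\frac{(y-M\alpha)^2}{1+\alpha^2\lambda_1/\lambda}\ge y^2-2My\alpha-y^2\alpha^2\frac{\lambda_1}{\lambda}\ge\rho^2-L,
$$
where $L=(2-\delta)(d-1)\log x$. In the last step we used
$$
y\alpha=O\big((\log x)^{1/2}\big),\qquad y^2\alpha^2\lambda_1/\lambda\le(2-2\delta+o(1))(d-1)\log x .
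$$
Thus our event is contained in
$$
B=\big\{|\rho-x|\le M,\ \ \psi^2\ge\rho^2-L,\ \ \|\hat w\|^2_{\mathscr C}\ge\lambda/2\big\},
$$
which does not involve $\Delta$.

*Pivotality makes $B$ unlikely.* On $B$ we have $|\psi|\ge x-M-1$ for large $x$, and also $\rho^2\le L+\min\{\psi^2,(x+M)^2\}$. Define
$$
f(z)=\exp\big(\min\{z^2,(x+M)^2\}/2\big)\,\mathbb 1_{\{|z|\ge x-M-1\}} .
$$
Since $\bar F_1(z)\le e^{-z^2/2}$, we have $Ef(N_1)\le2M+2$. By (7.6), for large $x$,
$$
\bar P_{n,c}(B)=E_0[\Lambda\mathbb 1_B]\le C_d'\,x^{-\delta(d-1)/2}\,E_0[f(\psi)\mathbb 1_B].
$$

In case (i), $\psi=\sum_i\phi_{n,i}X_i(\hat w)$ is standard normal under $P_0$. So the last expectation is at most $2M+2$.

In case (ii), fix $c$. Summation by parts shows that $\langle Z,\hat w\rangle/\|\hat w\|_{\hat{\mathscr C}}$ is asymptotically standard normal under $P_0$. On $B$ it differs from $\psi$ by $o_P(1)$. As $x$ converges and $f$ is bounded and continuous except at two points, the upper limit of the expectation is again at most $2M+2$.

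In both cases the upper limit of $\bar P_{n,c}(A_c)$, taken as in the theorem, is at most $P(\|\xi\|>M\lambda^{1/2})$. Letting $M\to\infty$ completes the proof. ∎

*Proof of Corollary 5.2.* Sufficiency follows from Theorems 4.1 and 4.2 with $\phi=g$.

Conversely, suppose that a pivotal direction has the stated rate and that $\lambda$ is repeated. For each fixed $\Delta$ in the eigenspace, $\liminf_nP_{n,c,\Delta}(A_c)\to1$ as $c\to\infty$. Otherwise a diagonal sequence $c_n\to\infty$ would violate the rate. Averaging over $\Delta$ and applying Fatou's lemma contradicts Theorem 5.1(ii). ∎

*Proof of Theorem 6.1.* We select among many contrasts and then repair the null distribution by a rejection step.

*Selection.* Let $\phi^{(1)},\phi^{(2)},\dots$ be $L^2$-dense in the set of contrasts and put $\kappa_k=\int g\phi^{(k)}$. For each $k\le n$ for which $\phi^{(k)}$ is not constant on the grid, carry out the construction of Section 3, marking its quantities with the index $k$. Replace (3.1) by
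$$
\bar F_1(V_k)=2^{k+2}G(p_k)\qquad\text{on the event}\qquad D_k=\{2^{k+2}G(p_k)<1\}.
$$
We still have $V_k\le R_k$. Under $H_0$ and given $D_k$, the variable $\hat s_kV_k$ is standard normal. The proof of Theorem 4.1 therefore gives
$$
P_0\big(D_k,\ X(\hat w_k)\in\cdot\,\big)=2^{-k-2}\gamma_n.\tag{7.7}
$$

Under $H_A$, for fixed $k$ with $\kappa_k\ne0$, we have $P(D_k)\to1$. The bounds on $\beta_k$ from the proof of Theorem 4.2 remain valid, since the factor $2^{k+2}$ is absorbed by the $O_P(1)$ term in (7.5).

Let $\hat k$ minimize $T_k=\beta_k+k^2/\|Z_k\|$ among the $k$ for which $D_k$ occurs. Under $H_A$ we have $T_{\hat k}=o_P(1)$. With $\xi_k$ the noise part of $Z_k$,
$$
\angle(\hat w_k,\Delta)\le\beta_k+2\|\xi_k\|/\|Z_k\|.
$$

Fix $k^*$. By Markov's inequality, the event that $2\|\xi_k\|>k^2$ for some $k>k^*$ has probability at most $4\operatorname{tr}\mathscr C\sum_{k>k^*}k^{-4}$. Outside this event the angle is at most $T_k$ for all $k>k^*$.

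If $k\le k^*$ and $\kappa_k\ne0$, the angle is at most $T_k+O_P(1/c_n)$. If $k\le k^*$ and $\kappa_k=0$, then $\|Z_k\|=O_P(1)$, so $k$ is selected with probability tending to zero.

Hence, outside an event of arbitrarily small probability,
$$
\angle(\hat w_{\hat k},\Delta)\le T_{\hat k}+O_P(1/c_n)\le\beta_k+O_P(1/c_n)
$$
for any fixed $k$ with $\kappa_k\neq0$. Since $\kappa_k$ can be taken arbitrarily close to $1$, the direction $\hat w_{\hat k}$ satisfies the asserted bounds.

*Repair.* Draw $u_0$ from $N(0,\mathscr C)$, independently of the data. Choose unit vectors $u_1,u_2$ such that $u_0,u_1,u_2$ are $\mathscr C$-orthogonal, and condition on all three. Under $H_0$ the vectors $X(u_0),X(u_1),X(u_2)$ are independent with law $\gamma_n$.

Let $A$ be the event that the CUSUM test of exact level $1/4$ based on $X(u_0)$ rejects. Since $\langle u_0,\Delta\rangle\ne0$ almost surely, $P(A)\to1$ under $H_A$.

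On $A$ put $\tilde w=\hat w_{\hat k}$, or $\tilde w=u_1$ if no $D_k$ occurs. The bounds under $H_A$ carry over to $\tilde w$. By (7.7) and the independence of $A$ and $X(u_1)$,
$$
P_0\big(A,\ X(\tilde w)\in\cdot\,\big)\le\Big(\sum_{k\ge1}2^{-k-2}+\frac14\Big)\gamma_n=\frac12\gamma_n .
$$
So this measure has a $\gamma_n$-density $F\le1/2$, and $\int F\,d\gamma_n=1/4$.

Outside $A$ put $\tilde w=u_2$ with probability $\frac43F(X(u_1))$, and $\tilde w=u_1$ otherwise. By independence, $P_0(A^c,\ X(\tilde w)\in\cdot\,)$ has the density
$$
\frac34\Big(1-\frac43F+\frac43\int F\,d\gamma_n\Big)=1-F .
$$
The two densities add up to one, so $\tilde w$ is exactly pivotal. ∎

*Proof of Theorem 6.2.* The bounds $u\le\hat G(u)\le2u$ and $V\le R$ follow as in Lemma 3.1. Hence (3.2) has a non-negative root. In the Gaussian model the minimizing block is almost surely unique, because two distinct blocks differ in at least one independent coordinate. With this observation and (7.1), the proof of Theorem 4.1 applies to $\hat w^\star$.

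Under $H_A$ write $Z=c\Delta+\xi$ as before and put $w=\hat e+\beta\hat t$. Since $V\le R$, we have $\|\hat e\|_{\hat{\mathscr C}}\le\|w\|_{\hat{\mathscr C}}$, and thus $\beta\|\hat t\|_{\hat{\mathscr C}}\le2\|w\|_{\hat{\mathscr C}}$. The admissibility of $\hat J$ gives $\|\hat e\|^2_{\hat{\mathscr C}}\ge\min\{\hat\lambda_1,1/\|Z\|\}$. Together with (7.4) this yields
$$
\|w\|/\|w\|_{\hat{\mathscr C}}=O_P(c^{1/2}).
$$
As $c\,\|\hat{\mathscr C}-\mathscr C\|_{\mathcal L}=o_P(1)$, it follows that $\|w\|_{\mathscr C}/\|w\|_{\hat{\mathscr C}}\to1$ in probability. Moreover,
$$
\frac{\langle\Delta,w\rangle}{\|w\|_{\hat{\mathscr C}}}=\frac Vc-\frac{\langle\xi,w\rangle}{c\,\|w\|_{\hat{\mathscr C}}}=\frac Vc+o_P(1).
$$

For every true block $J=\{1,\dots,k_m\}$ we have $\bar F_1(V)\le2m^3\bar F_{|J|}(\rho_J)$ with probability tending to one. Since $-2\log\bar F_k(x)\sim x^2$, this implies
$$
V^2/c^2\ge\sum_{j\in J}\langle\Delta,v_j\rangle^2/\lambda_j-o_P(1).
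$$
Letting $m\to\infty$ gives the lower bound. The upper bound is the Cauchy–Schwarz inequality. ∎
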